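\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,mathpazo}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exl}[thm]{Example}
\newenvironment{proof}{\noindent\textbf{Proof:}}{$\blacksquare$\medskip}

\newcommand{\Eqref}[1]{Eq.\,(\ref{#1})}
\newcommand{\ep}{\epsilon}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\val}{\operatorname{val}}

\begin{document}

\title{The value of absorbing games with finitely additive evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite two-player zero-sum absorbing games in which the stream of expected stage rewards is aggregated by a diffuse charge on the set of stages. We compute the maxmin and the minmax of every such game under every diffuse charge. They depend on the charge through a single number: the weight $m$ of its Lebesgue measurable part in the decomposition of Fremlin and Talagrand [1979]. In the Big Match, the maxmin is $m/(1+m)$ and the minmax is $1/2$. It follows that all absorbing games have a value under a given diffuse charge if and only if the charge obeys the strong law of large numbers, meaning that it gives weight $1/2$ to almost every set of stages selected by tossing a fair coin. The proof rests on a new description of these charges in terms of betting. An example with four states shows that this condition does not suffice for general stochastic games.
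\end{abstract}

\section{Introduction}

Absorbing games are the stochastic games in which the state changes at most once. They include the Big Match of Blackwell and Ferguson [1968], the basic example in which a player needs memory to play well in the long run. Kohlberg [1974] proved that every finite zero-sum absorbing game has a uniform value, and Mertens and Neyman [1981] extended this to all finite zero-sum stochastic games.

Flesch, Predtetchinski, Sudderth and Venel [2026], following Neyman [2023], evaluate a stream of expected rewards by integrating it against a diffuse charge. This is a finitely additive probability measure on the stages under which every single stage is negligible. They show that a Markov decision process may then have no optimal strategy. With two players, even the existence of the value is at stake.

Two things are known about this. If the charge satisfies the time value of money principle of Neyman [2023], then the value exists by the theorem of Mertens and Neyman. On the other hand, Neyman [2026] constructed a family of translation invariant charges under which the Big Match has no value (cf.~Theorem~\ref{thm-Neyman}). These results leave open which property of the charge decides the matter, and how much the players can guarantee under an arbitrary charge.

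We answer both questions for finite zero-sum absorbing games and all diffuse charges. A charge is a function of a set of stages, hence of a sequence of zeros and ones, so one can ask whether it is Lebesgue measurable. Fremlin and Talagrand [1979] split every charge $\mu$ into a measurable part, whose weight we denote by $m(\mu)$, and a purely non-measurable part. Our main result, Theorem~\ref{thm-main}, expresses the maxmin and the minmax in terms of the data of the game and the number $m(\mu)$ alone. As a consequence, the following statements are equivalent for a diffuse charge $\mu$ (cf.~Theorem~\ref{thm-char}):
\begin{itemize}
\item Every absorbing game has a value under $\mu$.
\item The Big Match has a value under $\mu$.
\item The charge $\mu$ is Lebesgue measurable.
\end{itemize}
Translation invariance turns out to be neither necessary nor sufficient.

The main difficulty is to construct good strategies from measurability alone. Measurability only says that the charge behaves well on almost every random set, whereas an opponent is free to choose an exceptional set. We show in Theorem~\ref{thm-cert} that, for each measurable diffuse charge, a single betting scheme detects every bounded sequence with a positive integral. A player who uses the stakes of this scheme as probabilities of provoking absorption can then deter every harmful deviation.

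Several ideas come from earlier work. The reply that bounds the maxmin from above extends the outer probability argument that Neyman [2026] gave for his charges in the Big Match. The betting scheme is a mixture of test martingales in the tradition of Ville [1939], with weights as in Freund, Schapire, Singer and Warmuth [1997]. Online learning was applied to absorbing games, for the uniform value, by Kwon, Wan and Ziliotto [2023]. Theorem~\ref{thm-cert} obtains a large convex set from an almost sure statement, and is in this respect related to Talagrand's convexity problem, solved by Hua, Song and Tudose [2026]. We do not use their theorem. We use instead, with a different kernel, the method of signed product kernels that Li [2026] applied to the fractional discrete version of that problem.

Section~\ref{sec-prel} collects preliminaries, and Section~\ref{sec-mod} introduces the model. Section~\ref{sec-cert} describes the measurable charges. Section~\ref{sec-value} contains the main result and its proof. Section~\ref{sec-concl} concludes, and shows that the characterization does not extend to all stochastic games.

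\section{Preliminaries}\label{sec-prel}

We work in ZFC and write $\NN=\{1,2,\ldots\}$. For a finite set $I$, the set of probability distributions on $I$ is denoted by $\Delta(I)$.\medskip

\noindent\textbf{Charges.} A \emph{charge} is a finitely additive map $\mu:2^\NN\to[0,1]$ with $\mu(\NN)=1$. It is \emph{diffuse} if it vanishes on finite sets, and $\Delta^d$ denotes the set of diffuse charges. For a bounded sequence $f=(f_t)_{t\in\NN}$ we write $\mu(f)=\int f_t\,\mu(dt)$. This integral is linear and monotone. If $\mu\in\Delta^d$ and $f$ converges, then $\mu(f)=\lim_t f_t$. A \emph{frequency charge} is a charge that agrees with the natural density on every set that has a density.\medskip

\noindent\textbf{Measurable and purely non-measurable charges.} We identify $2^\NN$ with $\{0,1\}^\NN$. For $\eta\in(0,1)$, let $P_\eta$ be the law of the random set that contains each stage independently with probability $\eta$.

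A charge $\nu\in\Delta^d$ is \emph{measurable} if the map $A\mapsto\nu(A)$ is measurable for the completion of $P_{1/2}$. This map is invariant under finite changes of $A$. So if it is measurable, it is almost surely constant by the zero-one law, and the constant is $1/2$ because $P_{1/2}$ is invariant under complementation. Hence $\nu$ is measurable if and only if it obeys the strong law of large numbers:
\begin{equation}\label{eq-lln}
\nu(A)=\tfrac12\qquad\text{for $P_{1/2}$-almost every }A.
\end{equation}
A charge $\nu\in\Delta^d$ is \emph{purely non-measurable} if the family $\{A:\nu(A)=1\}$ has outer $P_{1/2}$-probability one, that is, if it meets every Borel family of positive $P_{1/2}$-probability.

\begin{exl}\label{ex-charges}\rm
Every frequency charge is measurable. Next, let $\mathcal U$ be a free ultrafilter on $\NN$, and let $S_1,S_2,\ldots$ be finite sets with $|S_n|/\log n\to\infty$. Then the charge
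\[\nu(A)\,=\,\lim_{n\to\mathcal U}\frac{|A\cap S_n|}{|S_n|}\]
is measurable, by Hoeffding's inequality and the Borel--Cantelli lemma. Such a charge may be concentrated on a set of density zero, and need not be translation invariant.

The $\{0,1\}$-valued charge given by $\mathcal U$ is purely non-measurable. Otherwise, by the zero-one law, almost surely neither $A$ nor its complement would belong to $\mathcal U$. $\blacklozenge$
\end{exl}

We use the following decomposition.\footnote{See also Fremlin [2003, Section 464]. The theorem there states that the measurable and the purely non-measurable bounded additive functionals on a power set form complementary bands. The two components of $\mu$ therefore lie between $0$ and $\mu$, and so they are diffuse. If one of them is zero, we let the corresponding charge be any charge of that type.}

\begin{thm}[Fremlin and Talagrand {[}1979{]}]\label{thm-FT}
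For each $\mu\in\Delta^d$ there is a unique number $m=m(\mu)\in[0,1]$ such that
\[\mu\,=\,m\,\mu_0+(1-m)\,\mu_1\]
for some measurable $\mu_0\in\Delta^d$ and some purely non-measurable $\mu_1\in\Delta^d$.
\end{thm}

In particular, $\mu$ is measurable if and only if $m(\mu)=1$. We also need two standard facts. Let $\lambda$ denote the product of the Lebesgue measures on $[0,1]^\NN$.

\begin{lem}\label{lem-basic}
Let $\nu\in\Delta^d$.
\begin{itemize}
\item[(a)] If $\nu$ is measurable, then $\lambda$-almost every $\omega\in[0,1]^\NN$ satisfies
\begin{equation}\label{eq-equi}
\int h(\omega_t)\,\nu(dt)\,=\,\int_0^1h(s)\,ds\quad\text{for all Riemann integrable }h:[0,1]\to\RR.
\end{equation}
In particular, $\nu(A)=\eta$ for $P_\eta$-almost every $A$.
\item[(b)] If $\nu$ is purely non-measurable and $\eta=2^{-n}$ with $n\in\NN$, then every Borel family of positive $P_\eta$-probability contains a set $A$ with $\nu(A)=1$.
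\end{itemize}
\end{lem}

\begin{proof} (a) If $h$ is a non-constant Walsh function, then $\{t:h(\omega_t)=1\}$ has law $P_{1/2}$. By \Eqref{eq-lln}, the equality in \Eqref{eq-equi} holds almost surely for $h$. The countably many Walsh functions span the dyadic step functions, and every Riemann integrable function lies between two dyadic step functions whose integrals are arbitrarily close.

(b) Let $\mathcal B$ be such a family. The tuples $(A_1,\ldots,A_n)$ with $A_1\cap\cdots\cap A_n\in\mathcal B$ form a Borel set of positive $P_{1/2}^{\otimes n}$-probability. By Fubini's theorem, we can choose $A_1,\ldots,A_n$ one at a time so that $\nu(A_k)=1$ and the remaining section has positive probability, the last choice being made inside the last section. The intersection of these sets is as required.
\end{proof}

\section{The model}\label{sec-mod}

\subsection{Absorbing games}

\textbf{The definition of an absorbing game.} An absorbing game consists of:
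\begin{itemize}
\item Nonempty finite action sets $I$ for player 1 and $J$ for player 2.
\item A stage reward $g(i,j)\in[0,1]$, an absorption probability $p(i,j)\in[0,1]$ and an absorbing reward $z(i,j)\in[0,1]$, for each $(i,j)\in I\times J$.
\end{itemize}
The restriction of the rewards to $[0,1]$ is only a normalization. At each stage $t\in\NN$ until absorption, the players simultaneously choose $i_t\in I$ and $j_t\in J$, and these actions are observed. Player 2 pays $r_t=g(i_t,j_t)$ to player 1. Then, with probability $p(i_t,j_t)$, the game is absorbed, and the reward at every later stage is $z(i_t,j_t)$. We let $\theta\in\NN\cup\{\infty\}$ be the stage at which absorption occurs.\medskip

\noindent\textbf{Strategies.} A strategy $\sigma$ of player 1 assigns an element of $\Delta(I)$ to each finite history without absorption. We write $x_t$ for the mixed action that $\sigma$ prescribes at stage $t$. Strategies $\tau$ of player 2 are defined in the same way. A pair $(\sigma,\tau)$ induces a probability $\PP_{\sigma,\tau}$ on plays, with expectation $\EE_{\sigma,\tau}$. We omit the subscripts when the pair is clear. Functions on $I\times J$ are extended bilinearly to mixed actions.

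\subsection{Aggregation charge}

\textbf{The payoff and the value.} Given $\mu\in\Delta^d$, the \emph{payoff} is
\[u_\mu(\sigma,\tau)\,=\,\int\EE_{\sigma,\tau}[r_t]\;\mu(dt).\]
The \emph{maxmin} and the \emph{minmax} are
\[\underline v_\mu=\sup_\sigma\inf_\tau u_\mu(\sigma,\tau),\qquad \overline v_\mu=\inf_\tau\sup_\sigma u_\mu(\sigma,\tau).\]
The game \emph{has a value under $\mu$} if these two numbers coincide.\medskip

\noindent\textbf{A decomposition of the payoff.} For $w\in[0,1]$, define the matrix
\[D_w(i,j)\,=\,p(i,j)\,\big(z(i,j)-w\big).\]
Note that $|D_w|\le p$, and that
\begin{equation}\label{eq-hazard}
\sum_{t=1}^\infty\EE\big[\II_{\{\theta\ge t\}}\,p(i_t,j_t)\big]\,=\,\PP(\theta<\infty)\,\le\,1.
\end{equation}
Given $(\sigma,\tau)$, put
\[F=\sum_{t=1}^\infty\EE\big[\II_{\{\theta\ge t\}}D_w(i_t,j_t)\big],\qquad \gamma_t=\EE\big[\II_{\{\theta\ge t\}}\,g(i_t,j_t)\big],\qquad \rho=\PP(\theta=\infty).\]
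The series converges absolutely by \Eqref{eq-hazard}. Now $\EE[r_t]-w$ equals the sum of its first $t-1$ terms plus $\gamma_t-w\,\PP(\theta\ge t)$. Since $\mu$ is diffuse, we obtain
\begin{equation}\label{eq-dec}
u_\mu(\sigma,\tau)-w\,=\,F+\mu(\gamma)-\rho\,w.
\end{equation}
In all these expectations, $i_t$ may be replaced by $x_t$, because the two actions at a stage are independent given the history.

\section{A description of the measurable charges}\label{sec-cert}

Let $\pi$ be a probability distribution on the countable collection of finite subsets of $\NN$, the empty set included. For a bounded sequence $f$, write $f(S)=\sum_{t\in S}f_t$ and
\[\Phi_\pi(f)\,=\,\sum_S\pi(S)\,e^{f(S)}\,\in\,(0,\infty].\]
We call $\pi$ a \emph{certificate} for $\nu\in\Delta^d$ if $\pi(\emptyset)\ge\frac12$ and, for every bounded sequence $f$,
\[\Phi_\pi(f)<\infty\quad\Longrightarrow\quad\nu(f)\le0.\]
Unlike \Eqref{eq-lln}, this condition allows no exceptional sequences. It is also important for us that $\Phi_\pi$ is convex, since the payoff applies the charge to expected rewards.

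\begin{thm}\label{thm-cert}
A diffuse charge is measurable if and only if it has a certificate.
\end{thm}

\begin{proof} Suppose that $\pi$ is a certificate for $\nu$, and let $\xi=(\xi_t)$ be independent fair signs. For $\delta>0$ we have $\EE\,e^{\delta\xi_t-\delta^2/2}\le1$, so $\EE\,\Phi_\pi(\delta\xi-\delta^2/2)\le1$. Hence $\nu(\xi)\le\delta/2$ almost surely. Letting $\delta\to0$ and using symmetry, we obtain \Eqref{eq-lln}.

Conversely, let $\nu$ be measurable. By Lemma~\ref{lem-basic}(a) and inner regularity, there is a compact set $C\subseteq[0,1]^\NN$ with $\kappa:=\lambda(C)\ge\frac12$, all of whose points satisfy \Eqref{eq-equi}.

We use the orthogonal decomposition $L^2(\lambda)=\bigoplus_S\mathcal H_S$ of Efron and Stein [1981]. Here $S$ runs over the finite subsets of $\NN$, and $\mathcal H_S$ is the tensor product, over the coordinates in $S$, of the spaces of functions in $L^2[0,1]$ with integral zero. Write $\II_C=\sum_SG_S$ with $G_S\in\mathcal H_S$, and define
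\[\pi(S)\,=\,\|G_S\|_2^2/\kappa.\]
Since $G_\emptyset=\kappa$ and $\sum_S\|G_S\|_2^2=\kappa$, this is a probability distribution with $\pi(\emptyset)=\kappa$. We show in three claims that it is a certificate.

For $c>0$, define an increasing homeomorphism $\psi_c$ of $[0,1]$ and an operator $T_c$ on $L^2[0,1]$ by
\[\psi_c(s)=\frac{cs}{1+(c-1)s},\qquad (T_ch)(s)=\frac{h(\psi_c(s))}{1+(c-1)s}+\frac{c-1}{c}\int_0^{\psi_c(s)}h(v)\,dv.\]
Thus $(T_ch)(s)$ is the integral of $h$ against a finite signed measure supported on $[0,\psi_c(s)]$.\smallskip

\noindent\textsc{Claim 1:} \textit{We have $T_c1=1$. If $\int_0^1h=0$, then $\int_0^1T_ch=0$ and $\|T_ch\|_2=c^{-1/2}\|h\|_2$.}\smallskip

\noindent\textsc{Proof of Claim 1:} The first statement is immediate. Let $H(v)=\int_0^vh$, so that $H(0)=H(1)=0$. The function $T_ch$ is the derivative of $c^{-1}(1+(c-1)s)H(\psi_c(s))$, and hence has integral zero.

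Put $\beta=(c-1)/c<1$ and substitute $v=\psi_c(s)$. Then $1/(1+(c-1)s)=1-\beta v$ and $ds=dv/(c(1-\beta v)^2)$. Therefore
\[\int_0^1(T_ch)^2ds\,=\,\frac1c\int_0^1\Big(h+\frac{\beta H}{1-\beta v}\Big)^2dv\,=\,\frac1c\int_0^1h^2\,dv+\frac1c\Big[\frac{\beta H(v)^2}{1-\beta v}\Big]_0^1,\]
and the last term vanishes.\smallskip

In the next two claims, $f$ is a bounded sequence with $\nu(f)>0$, and $c_t=e^{-2f_t}$.\smallskip

\noindent\textsc{Claim 2:} \textit{There is $n\in\NN$ such that no $\omega,\omega'\in C$ satisfy $\omega'_t\le\psi_{c_t}(\omega_t)$ for all $t\le n$.}\smallskip

\noindent\textsc{Proof of Claim 2:} Otherwise, by compactness, some $\omega,\omega'\in C$ satisfy the inequality for all $t\in\NN$. Let $\Lambda(s)=\log\frac{s}{1-s}\in[-\infty,\infty]$. As $\Lambda(\psi_c(s))=\Lambda(s)+\log c$, we have $\Lambda(\omega'_t)\le\Lambda(\omega_t)-2f_t$ for all $t$. Let $L=2\sup_t|f_t|$, and for $N>L$ let $\Lambda_N$ be $\Lambda$ truncated to $[-N,N]$. Then
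\[\Lambda_N(\omega'_t)\,\le\,\Lambda_N(\omega_t)-2f_t+2L\cdot\II_{\{|\Lambda(\omega_t)|>N-L\}}.\]
We integrate with respect to $\nu$ and apply \Eqref{eq-equi} to $\omega$ and $\omega'$. The two terms with $\Lambda_N$ cancel, and so $\nu(f)$ is at most $L$ times the Lebesgue measure of $\{s:|\Lambda(s)|>N-L\}$. Letting $N\to\infty$ gives $\nu(f)\le0$, a contradiction.\smallskip

\noindent\textsc{Claim 3:} \textit{We have $\sum_{S\ne\emptyset}\pi(S)e^{f(S)}\ge\kappa$.}\smallskip

\noindent\textsc{Proof of Claim 3:} Take $n$ from Claim 2, and let $C_n$ be the projection of $C$ on the first $n$ coordinates. For $s\in[0,1]^n$, let $G(s)$ be the measure of the section of $C$ at $s$. Then $G$ vanishes outside $C_n$, and $G=\sum_{S\subseteq\{1,\ldots,n\}}G_S$ in $L^2$.

Let $T=T_{c_1}\otimes\cdots\otimes T_{c_n}$. The number $(TG)(s)$ is the integral of $G$ against a signed measure supported on the box $\prod_{t\le n}[0,\psi_{c_t}(s_t)]$. If $s\in C_n$, this box is disjoint from $C_n$ by Claim 2. Hence $G\cdot TG=0$ everywhere.

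By Claim 1, $T$ fixes the constants and maps each $\mathcal H_S$ with $S\subseteq\{1,\ldots,n\}$ into itself, multiplying norms by $\prod_{t\in S}c_t^{-1/2}=e^{f(S)}$. Consequently
\[0\,=\,\langle G,TG\rangle\,=\,\kappa^2+\sum_{\emptyset\ne S\subseteq\{1,\ldots,n\}}\langle G_S,TG_S\rangle\,\ge\,\kappa^2-\sum_{S\ne\emptyset}e^{f(S)}\|G_S\|_2^2.\]
Division by $\kappa$ proves the claim.\smallskip

Finally, suppose that $\nu(f)>0$ and $\Phi_\pi(f)<\infty$. Let $f^k=f-k\cdot\II_{\{1,\ldots,k\}}$. Since $\nu$ is diffuse, $\nu(f^k)=\nu(f)>0$, so Claim 3 applies to every $f^k$. But $f^k\le f$ and $f^k(S)\to-\infty$ for every nonempty $S$. By dominated convergence, $\sum_{S\ne\emptyset}\pi(S)e^{f^k(S)}\to0$, which is a contradiction.
\end{proof}

\noindent\textbf{The betting scheme of a certificate.} Let $\pi$ be a certificate and $\ep\in(0,\frac12]$. For a sequence $d\in[-1,1]^\NN$, define the capital $W_t$ and the stake $q_t$ by
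\begin{equation}\label{eq-stake}
W_t=\sum_S\pi(S)\prod_{s\in S,\,s\le t}(1+\ep d_s),\qquad q_t=\frac1{W_{t-1}}\sum_{S\ni t}\pi(S)\prod_{s\in S,\,s<t}(1+\ep d_s).
\end{equation}
Here $W_0=1$. The stake $q_t$ belongs to $[0,1]$ and depends only on $d_1,\ldots,d_{t-1}$.

\begin{lem}\label{lem-bet}
For every $d\in[-1,1]^\NN$ and $n\in\NN$ we have $\sum_{t\le n}q_td_t\ge-1/\ep$. Moreover, if $\sum_tq_t|d_t|<\infty$, then $\Phi_\pi(\ep d-\ep^2)<\infty$.
\end{lem}

\begin{proof} We have $W_t=W_{t-1}(1+\ep q_td_t)$ and $W_t\ge\pi(\emptyset)\ge\frac12$. Hence
\[\ep\sum_{t\le n}q_td_t\,\ge\,\log W_n\,\ge\,-1.\]
If $\sum_tq_t|d_t|<\infty$, the same inequality shows that $(W_n)$ is bounded. Fatou's lemma then gives $\sum_S\pi(S)\prod_{t\in S}(1+\ep d_t)<\infty$. It remains to use that $1+s\ge e^{s-s^2}$ for $|s|\le\frac12$.
\end{proof}

\section{Existence and non-existence of the value}\label{sec-value}

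The \emph{Big Match} is the absorbing game below. An asterisk indicates absorption with probability one at the given reward, and the other entries are non-absorbing.
\[\begin{array}{c|cc}&L&R\\\hline T&1^*&0^*\\B&0&1\end{array}\]
The closest earlier result, which we recall for comparison, concerns this game and one family of charges.

\begin{thm}[Neyman {[}2026, Lemma 8 and Theorem 10{]}]\label{thm-Neyman}
There are translation invariant charges $\nu$ and $\nu'$ such that, for each $\alpha\in[0,1]$, the Big Match has maxmin $\alpha/(1+\alpha)$ and minmax $1/2$ under $\alpha\nu+(1-\alpha)\nu'$.
\end{thm}

We now consider an arbitrary absorbing game and an arbitrary diffuse charge.\medskip

\noindent\textbf{Three auxiliary quantities.} Let $w\in[0,1]$ be such that the matrix game $D_w$ has value $\val D_w=0$. Its sets of optimal mixed actions are
\[X(w)=\{x:D_w(x,j)\ge0\ \ \forall j\in J\},\qquad Y(w)=\{y:D_w(i,y)\le0\ \ \forall i\in I\}.\]
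For $x\in X(w)$ and $y\in Y(w)$, the sets $J(x)=\{j:D_w(x,j)=0\}$ and $I(y)=\{i:D_w(i,y)=0\}$ are nonempty. Define
\begin{align*}
a(w)&=\max_{x\in X(w)}\min_{y\in Y(w)}g(x,y)=\min_{y\in Y(w)}\max_{x\in X(w)}g(x,y),\\
\underline b(w)&=\sup_{x\in X(w)}\min_{j\in J(x)}g(x,j),\qquad\qquad \overline b(w)=\inf_{y\in Y(w)}\max_{i\in I(y)}g(i,y).
\end{align*}
The number $a(w)$ is the derivative of the value of $D_w$ in the direction $g$ (Mills [1956]), and a derivative of this kind underlies the analysis of Kohlberg [1974]. Each $y\in Y(w)$ is supported on $J(x)$, and each $x\in X(w)$ is supported on $I(y)$. Hence
\begin{equation}\label{eq-order}
\underline b(w)\,\le\,a(w)\,\le\,\overline b(w).
\end{equation}
For $m\in[0,1]$, let
\[\underline c_m(w)=m\,a(w)+(1-m)\,\underline b(w),\qquad\overline c_m(w)=m\,a(w)+(1-m)\,\overline b(w).\]
If $\val D_w>0$, we set $\underline c_m(w)=\overline c_m(w)=+\infty$. If $\val D_w<0$, we set both equal to $-\infty$.\medskip

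\noindent\textbf{Intuition:} To defend the level $w$, player 1 must stay close to $X(w)$, or else he is absorbed at an unfavorable reward. By perturbing his action slightly, he can punish player 2 if she departs persistently from $Y(w)$. The measurable part of the charge only notices departures that can be detected in this way, and there he obtains $a(w)$. The purely non-measurable part can be carried by a set that looks like a sparse random set. On such a set player 2 can use any action in $J(x)$ at almost no risk, and there player 1 obtains only $\underline b(w)$.

\begin{thm}\label{thm-main}
Consider an absorbing game and a charge $\mu\in\Delta^d$, and let $m=m(\mu)$. Then
\[\underline v_\mu=\sup\{w\in[0,1]:\underline c_m(w)\ge w\},\qquad\overline v_\mu=\inf\{w\in[0,1]:\overline c_m(w)\le w\}.\]
\end{thm}

\begin{proof} The second formula is the first one for the game in which the players are exchanged and each reward $r$ is replaced by $1-r$. The set in the first formula contains $0$, because $D_0\ge0$ and $g\ge0$. So the first formula follows from the two claims below.

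Write $\mu=m\mu_0+(1-m)\mu_1$ as in Theorem~\ref{thm-FT}. Fix $w\in[0,1]$, and abbreviate $D_w$, $X(w)$, $Y(w)$, $a(w)$ and $\underline b(w)$ to $D$, $X$, $Y$, $a$ and $b$.\smallskip

\noindent\textsc{Claim 1:} \textit{If $\underline c_m(w)\ge w$, then $\underline v_\mu\ge w$.}\smallskip

\noindent\textsc{Proof of Claim 1:} Suppose first that $\val D>0$, and let player 1 always use an optimal mixed action of $D$. Then $F\ge0$, and the absorption probability at each stage is at least $\val D$. Hence $\rho=0$ and $\gamma_t\to0$, and the payoff is at least $w$ by \Eqref{eq-dec}.

Now suppose that $\val D=0$, and let $\ep\in(0,\frac12]$.\smallskip

\noindent\textit{Step 1: The strategy.} Choose $x^*\in X$ with $\min_{y\in Y}g(x^*,y)=a$. By linear programming duality for this minimum, there are $K\ge0$ and $\hat x\in\Delta(I)$, independent of $\ep$, such that
\begin{equation}\label{eq-dual}
g(x^*,j)+K\cdot D(\hat x,j)\,\ge\,a\qquad\text{for all }j\in J.
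\end{equation}
Choose $x'\in X$ with $g(x',j)\ge b-\ep$ for all $j\in J(x')$. By the two parts of Lemma~\ref{lem-basic}, there is $M\subseteq\NN$ with $\mu_1(M)=1$ and $\mu_0(M)\le\ep$. By Theorem~\ref{thm-cert}, the charge $\mu_0$ has a certificate $\pi$.

Let $d_t=D(\hat x,j_t)$ if $t\notin M$ and $t\le\theta$, and let $d_t=0$ otherwise. Let $q_t$ be the stake in \Eqref{eq-stake}, which player 1 knows at stage $t$. His strategy $\sigma$ is
\[x_t=\begin{cases}x'&\text{if }t\in M,\\(1-\ep^2q_t)\,x^*+\ep^2q_t\,\hat x&\text{if }t\notin M.\end{cases}\]
Fix any strategy $\tau$ of player 2. Since $x^*,x'\in X$ and $|D|\le p$, we have for all $t\le\theta$
\begin{equation}\label{eq-two}
D(x_t,j_t)\,\ge\,\ep^2q_td_t,\qquad p(x_t,j_t)\,\ge\,\ep^2q_t|d_t|.
\end{equation}
The first inequality and Lemma~\ref{lem-bet} give $F\ge-\ep$.\smallskip

\noindent\textit{Step 2: The measurable part.} By \Eqref{eq-hazard} and the second inequality in \Eqref{eq-two}, we have $\sum_tq_t|d_t|<\infty$ almost surely. By Lemma~\ref{lem-bet}, the events
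\[E_k=\{\Phi_\pi(\ep d-\ep^2)\le k\},\qquad k\in\NN,\]
increase to an event of probability one. Take $k$ with $\PP(E_k)>0$, and let $\bar d_t=\EE[d_t\mid E_k]$. Jensen's inequality, applied to each term of $\Phi_\pi$, gives $\Phi_\pi(\ep\bar d-\ep^2)\le k$. As $\pi$ is a certificate, $\mu_0(\bar d)\le\ep$. Further, $|\EE[d_t]-\bar d_t|\le2(1-\PP(E_k))$ for every $t$. Letting $k\to\infty$, we find
\[\int\EE[d_t]\,\mu_0(dt)\,\le\,\ep.\]
For $t\le\theta$ we have $g(x_t,j_t)\ge a-Kd_t-\ep^2-\II_M(t)$. Indeed, this follows from \Eqref{eq-dual} if $t\notin M$, and the right-hand side is negative if $t\in M$. Hence
\[\gamma_t\,\ge\,a\,\PP(\theta\ge t)-K\,\EE[d_t]-\ep^2-\II_M(t),\]
and therefore $\mu_0(\gamma)\ge\rho\,a-(K+2)\ep$.\smallskip

\noindent\textit{Step 3: The purely non-measurable part.} If $j\notin J(x')$, then $p(x',j)\ge D(x',j)>0$. So there is a constant $K'$ with $g(x',j)\ge b-\ep-K'p(x',j)$ for all $j\in J$. For $t\in M$ this gives
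\[\gamma_t\,\ge\,b\,\PP(\theta\ge t)-\ep-K'\,\PP(\theta=t).\]
As $\mu_1(M)=1$ and $\PP(\theta=t)\to0$, we obtain $\mu_1(\gamma)\ge\rho\,b-\ep$.\smallskip

Substituting the three estimates in \Eqref{eq-dec}, we conclude that
\[u_\mu(\sigma,\tau)-w\,\ge\,\rho\,(\underline c_m(w)-w)-(K+3)\ep\,\ge\,-(K+3)\ep.\]
Since $\tau$ and $\ep$ are arbitrary, the claim follows.\smallskip

\noindent\textsc{Claim 2:} \textit{If $\underline c_m(w)<w$, then $\underline v_\mu\le w$.}\smallskip

\noindent\textsc{Proof of Claim 2:} If $\val D<0$, then always using an optimal mixed action of $D$ keeps the payoff at most $w$, as at the start of Claim 1. So suppose that $\val D=0$. Fix a strategy $\sigma$ of player 1 and $\ep\in(0,1)$.\smallskip

\noindent\textit{Step 1: A family of replies.} Choose $y^*\in Y$ with $g(x,y^*)\le a$ for all $x\in X$. For $x\in\Delta(I)$, let $e(x)=-\min_jD(x,j)\ge0$, and let $k(x)\in J$ attain this minimum. Then $p(x,k(x))\ge e(x)$.

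By the error bound of Hoffman [1952], the distance from a point to a nonempty polyhedron is at most a constant times its largest violation of the defining inequalities. Thus there is $H\ge1$ such that each $x\in\Delta(I)$ has a point $\bar x\in X$ with $\|x-\bar x\|_1\le He(x)$. Choose $\ell(x)\in J(\bar x)$ with $g(\bar x,\ell(x))\le b$. Then
\begin{equation}\label{eq-three}
D(x,\ell(x))\le He(x),\qquad g(x,\ell(x))\le b+He(x),\qquad g(x,y^*)\le a+He(x).
\end{equation}
For $A\subseteq\NN$, let $\tau_A$ be the following strategy. At a stage $t\in A$, it plays $\ell(x_t)$. At a stage $t\notin A$, it plays $y^*$ with probability $1-\ep$ and $k(x_t)$ with probability $\ep$. Let $F(A)$ be the number $F$ for the pair $(\sigma,\tau_A)$, and let
\[Q(A)\,=\,\sum_{t=1}^\infty\EE_{\sigma,\tau_A}\big[\II_{\{\theta\ge t\}}\,e(x_t)\big].\]
In both series, the $t$-th term depends only on $A\cap\{1,\ldots,t\}$. So $F$ and $Q$ are Borel functions of $A$.\smallskip

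\noindent\textit{Step 2: The choice of $A$.} Take $\eta=2^{-n}\le\ep/(2H)$. Suppose that $A$ is drawn from $P_\eta$ and that $(\sigma,\tau_A)$ is then played. The event $\{t\in A\}$ is independent of the history before stage $t$. Given this history, player 2 therefore uses the mixed action
\[y_t\,=\,\eta\,\ell(x_t)+(1-\eta)\big((1-\ep)\,y^*+\ep\,k(x_t)\big).\]
Since $y^*\in Y$ and $\eta\le\frac12$, we have
\[D(x_t,y_t)\,\le\,\eta He(x_t)-\tfrac\ep2\,e(x_t)\,\le\,0,\qquad p(x_t,y_t)\,\ge\,\tfrac\ep2\,e(x_t).\]
Hence $\int F\,dP_\eta\le0$, and $\int Q\,dP_\eta\le2/\ep$ by \Eqref{eq-hazard}. The Borel family $\{A:F(A)\le0,\ Q(A)<\infty\}$ thus has positive $P_\eta$-probability. By Lemma~\ref{lem-basic}(b), it contains a set $A$ with $\mu_1(A)=1$.\smallskip

\noindent\textit{Step 3: The payoff.} Consider $(\sigma,\tau_A)$ for this set $A$. As $Q(A)<\infty$, its terms tend to zero. By \Eqref{eq-three} and $b\le a$, we obtain
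\[\gamma_t\le\rho\,b+o(1)\ \ \text{for }t\in A,\qquad\gamma_t\le\rho\,a+\ep+o(1)\ \ \text{for all }t.\]
So $\mu_1(\gamma)\le\rho\,b$ and $\mu_0(\gamma)\le\rho\,a+\ep$. By \Eqref{eq-dec},
\[u_\mu(\sigma,\tau_A)-w\,\le\,F(A)+\rho\,(\underline c_m(w)-w)+\ep\,\le\,\ep.\]
Since $\sigma$ and $\ep$ are arbitrary, this proves Claim 2 and the theorem.
\end{proof}

\begin{exl}\label{ex-BM}\rm
In the Big Match, the first row of $D_w$ is $(1-w,-w)$ and the second row is zero, so $\val D_w=0$ for all $w\in[0,1]$. For $w\in(0,1]$ we have $X(w)=\{B\}$ and $Y(w)=\{y:y(L)\le w\}$. It follows that $a(w)=\overline b(w)=1-w$ and $\underline b(w)=0$. Also, $\overline c_m(0)=1$. Hence, for every $\mu\in\Delta^d$,
\[\underline v_\mu=\frac{m(\mu)}{1+m(\mu)},\qquad\overline v_\mu=\frac12.\]
The formula that Theorem~\ref{thm-Neyman} gives for one family of charges thus holds for all diffuse charges, with $\alpha$ the weight of the measurable part. $\blacklozenge$
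\end{exl}

\begin{thm}\label{thm-char}
\begin{itemize}
\item[(a)] Each absorbing game has a threshold $m^*\in[0,1]$ such that, for every $\mu\in\Delta^d$, it has a value under $\mu$ if and only if $m(\mu)\ge m^*$. Whenever this value exists, it equals the uniform value.
\item[(b)] For $\mu\in\Delta^d$, the following are equivalent: every absorbing game has a value under $\mu$; the Big Match has a value under $\mu$; the charge $\mu$ is measurable.
\end{itemize}
\end{thm}

\begin{proof} (a) By Theorem~\ref{thm-main}, the maxmin and the minmax are functions $\underline v(m)$ and $\overline v(m)$ of $m=m(\mu)$. By \Eqref{eq-order}, the first is nondecreasing and the second is nonincreasing. Both are continuous: for a fixed measurable $\mu_0$ and a fixed purely non-measurable $\mu_1$, every payoff under $m\mu_0+(1-m)\mu_1$ is $1$-Lipschitz in $m$.

If $\underline v(1)<w<\overline v(1)$, then Theorem~\ref{thm-main} gives $\underline c_1(w)<w<\overline c_1(w)$. This is impossible, because $\underline c_1=\overline c_1$. Hence $\underline v(1)=\overline v(1)=:v$. The set of $m$ with $\underline v(m)=\overline v(m)$ is therefore an interval $[m^*,1]$, on which both functions equal $v$.

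To identify $v$, take the measurable charge of Example~\ref{ex-charges} with $S_n=\{1,\ldots,n\}$. Its payoff is a limit point of the expected average rewards. So the uniformly $\ep$-optimal strategies of Kohlberg [1974] guarantee the uniform value up to $\ep$ under this charge, and $v$ is the uniform value.

(b) By (a), every absorbing game has a value when $m(\mu)=1$. By Example~\ref{ex-BM}, the Big Match has none when $m(\mu)<1$.
\end{proof}

\section{Concluding remarks}\label{sec-concl}

\noindent\textbf{I. The two extreme cases.} If $m(\mu)=0$, we can take $M=\NN$ in Claim 1 of the proof of Theorem~\ref{thm-main}, and the resulting strategy is stationary. So under a purely non-measurable charge, memory does not improve what a player can guarantee in an absorbing game.

If $m(\mu)=1$, we can take $M=\emptyset$, and the strategy depends on $\mu$ only through the certificate. All frequency charges share a certificate, because every equidistributed sequence $\omega$ satisfies \Eqref{eq-equi} for all of them. Hence, in an absorbing game, each player has for every $\ep>0$ a single strategy that is $\ep$-optimal under all frequency charges.\medskip

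\noindent\textbf{II. General stochastic games.} By Theorem~\ref{thm-char}, a diffuse charge must be measurable if all finite zero-sum stochastic games are to have a value under it. The next example shows that this is not sufficient, even for games with perfect information and deterministic transitions.

\begin{exl}\label{ex-token}\rm
The stages are grouped into periods of two stages, and in each period one of the players holds a token. The holder receives $1$ from the opponent at the odd stage, and pays $6$ to the opponent at the even stage. At the even stage, the holder also decides whether to keep the token for the next period or to pass it. This is a game with four states, given by the holder and the parity of the stage.

Group the periods into consecutive rounds, where round $n$ has $2n$ periods. Let $S_n$ consist of the odd stages in the first half of round $n$ and the even stages in its second half. Let $\mu$ be the measurable charge of Example~\ref{ex-charges} for these sets and a free ultrafilter $\mathcal U$. We show that $\underline v_\mu\le-\frac14$, whoever holds the token first. By symmetry $\overline v_\mu\ge\frac14$, so there is no value.

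Fix a strategy $\sigma$ of player 1. For a set $A$ of rounds, let $\tau_A$ pass the token whenever possible in the second half of each round in $A$, and keep it at all other times. Under $(\sigma,\tau_A)$, let $h_n(A)$ be the probability that player 1 holds the token at the start of round $n$. Let $k_n(A)$ be the probability that he holds it throughout round $n$ and keeps it at the end. Both numbers depend only on $A\cap\{1,\ldots,n-1\}$, and $k_n(A)\le h_n(A)$.

If $n\notin A$, then $h_{n+1}(A)=k_n(A)$. If $n\in A$, then player 1 cannot acquire the token in the first half of round $n$, and player 2 never holds it for two consecutive periods in the second half. So the expected average reward on $S_n$ is at most
\[\tfrac12\big(2h_n(A)-1\big)-3\big(k_n(A)-\tfrac1n\big).\]
This is at most $-\frac14+\frac3n$ whenever $k_n(A)>\frac14$ or $h_n(A)\le\frac14$.

We build disjoint sets $A^1$ and $A^2$ round by round. If $k_n(A^i)>\frac14$ for some $i$, we put $n$ in one such $A^i$. Failing that, if $h_n(A^i)\le\frac14$ for some $i$, we put $n$ in one such $A^i$. Otherwise we skip $n$.

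Call $n$ \emph{clean} if $\min_ih_n(A^i)\le\frac14$. If $n$ is skipped, then $n+1$ is clean. If $n$ is clean, then it is not skipped, and the set that does not receive $n$ has $k_n\le\frac14$, so $n+1$ is clean again. Thus at most one round is skipped, and one of the sets $A^i$ belongs to $\mathcal U$. For this set, $u_\mu(\sigma,\tau_{A^i})\le-\frac14$. $\blacklozenge$
\end{exl}

The charge in Example~\ref{ex-token} is not translation invariant. We leave open whether every finite zero-sum stochastic game has a value under every charge that is both measurable and translation invariant.

\section*{References}

\noindent Blackwell D, Ferguson TS [1968]: The Big Match. \emph{Annals of Mathematical Statistics} 39, 159-163.\medskip

\noindent Efron B, Stein C [1981]: The jackknife estimate of variance. \emph{Annals of Statistics} 9, 586-596.\medskip

\noindent Flesch J, Predtetchinski A, Sudderth W, Venel X [2026]: Optimal strategies in Markov decision processes with finitely additive evaluations. arXiv:2603.04226.\medskip

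\noindent Fremlin DH [2003]: \emph{Measure Theory, Volume 4: Topological Measure Spaces}. Torres Fremlin.\medskip

\noindent Fremlin DH, Talagrand M [1979]: A decomposition theorem for additive set-functions, with applications to Pettis integrals and ergodic means. \emph{Mathematische Zeitschrift} 168, 117-142.\medskip

\noindent Freund Y, Schapire RE, Singer Y, Warmuth MK [1997]: Using and combining predictors that specialize. \emph{Proceedings of the 29th ACM Symposium on Theory of Computing}, 334-343.\medskip

\noindent Hoffman AJ [1952]: On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards} 49, 263-265.\medskip

\noindent Hua DM, Song A, Tudose S [2026]: On Talagrand's convexity conjecture. arXiv:2605.10908.\medskip

\noindent Kohlberg E [1974]: Repeated games with absorbing states. \emph{Annals of Statistics} 2, 724-738.\medskip

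\noindent Kwon J, Wan Y, Ziliotto B [2023]: Time-dependent Blackwell approachability and application to absorbing games. arXiv:2303.04956.\medskip

\noindent Li C [2026]: On $p$-spread measures. arXiv:2609.08967.\medskip

\noindent Mertens J-F, Neyman A [1981]: Stochastic games. \emph{International Journal of Game Theory} 10, 53-66.\medskip

\noindent Mills HD [1956]: Marginal values of matrix games and linear programs. In: \emph{Linear Inequalities and Related Systems}, Princeton University Press, 183-193.\medskip

\noindent Neyman A [2023]: Additive valuations of streams of payoffs that satisfy the time value of money principle: A characterization and robust optimization. \emph{Theoretical Economics} 18, 303-340.\medskip

\noindent Neyman A [2026]: The Big Match under translation-invariant charges. arXiv:2610.19646.\medskip

\noindent Ville J [1939]: \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars.

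\end{document}
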